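\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newcommand{\Ac}{A_{\rm c}}
\newcommand{\kc}{\kappa_{\rm c}}
\newcommand{\rTG}{\rho_{\rm TG}}
\newcommand{\rITG}{\rho_{\rm ITG}}

\begin{document}

\title[Limits of two-grid convergence for SPSD systems]{Limits of two-grid convergence for symmetric positive semidefinite systems with conjugate gradient coarse solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65F08, 65F10, 65N55}
\keywords{two-grid methods, semidefinite matrices, null space, conjugate gradient method, lower bounds}

\begin{abstract}
Two-grid theory for symmetric positive semidefinite systems needs no null-space condition when the coarse error is controlled in the energy seminorm. We show that this feature is lost when the coarse solver is the conjugate gradient method with a relative residual tolerance $\tau\leq 1/2$. For Richardson smoothing and orthonormal prolongations, we determine the worst-case distance of the asymptotic convergence factor from $1$, up to absolute constants. Suppose that the positive eigenvalues of the fine and coarse matrices lie in $[1/\kappa,1]$ and $[1/\kc,1]$, and that the exact method has asymptotic factor at most $\rho\leq 1/2$. The distance is $\min\{1,\kappa^{-1}+(\tau^{2}\kc)^{-1}\}$ in general, even if $\rho=0$. It is $\min\{1,(\rho^{2}\tau^{2}\min\{\kappa,\kc\})^{-1}\}$ if the coarse space contains the null space. We also study the one-dimensional Neumann problem with $N$ coarse intervals, red-black Gauss--Seidel smoothing, and linear interpolation. For every fixed $\tau\leq 1/2$, pinning one coarse end node raises the worst-case number of cycles needed to halve the error from $O(\log N)$ to $\Omega(N^{1/3})$, although the exact method is a direct solver in both cases.
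\end{abstract}

\maketitle

\section{Introduction}

A two-grid method alternates a smoothing step with a correction from a coarse space, the range $\mathcal R(P)$ of a prolongation matrix $P$. When the coarse system is large, it is solved iteratively. A common choice is the conjugate gradient (CG) method, stopped once the residual has decreased by a prescribed factor $\tau$.

For a singular, symmetric positive semidefinite (SPSD) matrix $A$, the theories in~\cite{Notay2016,XZ2017} impose conditions relating the coarse space to the null space $\mathcal N(A)$. The identity in~\cite[Theorem~5.3]{XZ2017}, for instance, assumes
\begin{equation}\label{null}
\mathcal N(A)\subseteq\mathcal R(P).
\end{equation}
X.~Xu~\cite{Xu2024} removed such conditions. He obtained an identity for the exact method and an estimate for coarse solvers of relative accuracy $\varepsilon$ in the energy seminorm, which he illustrated with CG on a Neumann problem. The coarse solver, however, does not observe its energy error. This raises the question of how much of the theory survives when CG is stopped by a test that it can evaluate.

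For positive definite systems, linear inexact coarse solvers were analyzed in~\cite{Notay2007,XZhang}, and nonlinear ones of known energy accuracy in~\cite{Xu2021}. The closest work on residual tests is that of Vacek, Carson, and Soodhalter~\cite{VCS}. They proved upper bounds for V-cycles, applied them to the relative residual test, and found experimentally that the required tolerance depends strongly on the problem. Sharp bounds under an inner residual tolerance are known for flexible GMRES~\cite{GN}, where the inner and outer matrices coincide. That pinning a node can worsen the conditioning of a Neumann problem was shown in~\cite{BL2005}.

These results do not tell whether a two-grid method with CG can actually be slow over many cycles. A single poor coarse solve does not settle this, since the components that CG ignores tend to dominate its next right-hand side. In all our examples, the coarse solver is CG itself, started from zero and run in exact arithmetic. There are three main results. The first two concern Richardson smoothing and $P^{T}P=I$, with the notation of the abstract and $\rho,\tau\leq 1/2$.
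\begin{itemize}
\item Without~\eqref{null}, the worst-case distance of the asymptotic factor from $1$ has order $\min\{1,\kappa^{-1}+(\tau^{2}\kc)^{-1}\}$ (Theorem~\ref{thm:general}). This is the order supplied by~\cite{Xu2024}, which therefore cannot be improved. No tolerance depending only on $\kappa$, and no bound on the number of CG steps depending only on $\kappa$ (Theorem~\ref{thm:steps}), guarantees a better order than that of the smoother alone.
\item Under~\eqref{null}, the order is $\min\{1,(\rho^{2}\tau^{2}\min\{\kappa,\kc\})^{-1}\}$ (Theorem~\ref{thm:null}). Thus the previous bound can be improved by a factor of up to $\rho^{-2}$, and by no more.
\item For the one-dimensional Neumann problem, with red-black Gauss--Seidel smoothing and linear interpolation, deleting the first column of $P$ changes none of the convergence factors or bounds in~\cite{Xu2024}. Yet, for fixed $\tau\leq 1/2$, it turns an $O(\log N)$ bound on the number of cycles needed to halve the error into an $\Omega(N^{1/3})$ lower bound (Theorem~\ref{thm:pin}).
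\end{itemize}

Section~\ref{sec:pre} collects the tools. Sections~\ref{sec:general} and~\ref{sec:null} treat the worst case without and with~\eqref{null}, respectively. Section~\ref{sec:pin} deals with the Neumann problem, and Section~\ref{sec:con} concludes the paper.

\section{Preliminaries}\label{sec:pre}

The following notation is used.
\begin{itemize}
\item[--] $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_{X}=\sqrt{x^{T}Xx}$ for SPSD $X$.
\item[--] $X\preceq Y$ means that $Y-X$ is SPSD.
\item[--] $X^{\dagger}$ is the Moore--Penrose inverse of $X$.
\end{itemize}

Let $A\in\mathbb R^{n\times n}$ be SPSD, let $f\in\mathcal R(A)$, and let $Au=f$. Let $M$ be a smoother, and let $P\in\mathbb R^{n\times n_{\rm c}}$ satisfy $n_{\rm c}<n$ and $\Ac:=P^{T}AP\neq 0$. Throughout, $0<\tau\leq 1/2$.

\begin{algo}[One cycle, from $u^{(k)}$ to $u^{(k+1)}$]\label{alg}\
\begin{enumerate}
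\item Smoothing: $\tilde u\gets u^{(k)}+M(f-Au^{(k)})$.
\item Restriction: $r_{0}\gets P^{T}(f-A\tilde u)$.
\item Coarse solve: apply CG to $\Ac e=r_{0}$, starting from zero. Let $\hat e$ be the first iterate with $\|r_{0}-\Ac\hat e\|\leq\tau\|r_{0}\|$.
\item Prolongation: $u^{(k+1)}\gets\tilde u+P\hat e$.
\end{enumerate}
\end{algo}

The errors are $x_{k}=u-u^{(k)}$. The map $x_{k}\mapsto x_{k+1}$ is nonlinear, but it commutes with multiplication by real scalars. Define
\[
\rITG:=\sup_{x_{0}}\,\limsup_{k\to\infty}\|x_{k}\|_{A}^{1/k}.
\]
Let $\rTG$ be the same quantity for the exact method, in which $\hat e$ is replaced by $e:=\Ac^{\dagger}r_{0}$. Its iteration matrix is $E_{\rm TG}=(I-P\Ac^{\dagger}P^{T}A)(I-MA)$.

If $\|e-\hat e\|_{\Ac}\leq\varepsilon\|e\|_{\Ac}$, then
\begin{equation}\label{Xu}
\|x_{k+1}\|_{A}^{2}\leq(1-\varepsilon^{2})\|E_{\rm TG}x_{k}\|_{A}^{2}+\varepsilon^{2}\|(I-MA)x_{k}\|_{A}^{2}.
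\end{equation}
This inequality is taken from the proof of~\cite[Theorem~4.3]{Xu2024}. It follows from the identities $\|x_{k+1}\|_{A}^{2}=\|E_{\rm TG}x_{k}\|_{A}^{2}+\|e-\hat e\|_{\Ac}^{2}$ and $\|(I-MA)x_{k}\|_{A}^{2}=\|E_{\rm TG}x_{k}\|_{A}^{2}+\|e\|_{\Ac}^{2}$.

We recall some classical properties of CG; see~\cite{HS1952,LS2013}. Its iterates $\hat e_{j}$ have mutually orthogonal residuals $r_{j}=p_{j}(\Ac)r_{0}$. Here $p_{j}$ has degree $j$, $p_{j}(0)=1$, and the roots of $p_{j}$ lie in the convex hull of the positive eigenvalues of $\Ac$. Moreover,
\[
\|e\|_{\Ac}^{2}=\|\hat e_{j}\|_{\Ac}^{2}+\|e-\hat e_{j}\|_{\Ac}^{2},
\]
and the decrements $\Delta_{j}:=\|e-\hat e_{j}\|_{\Ac}^{2}-\|e-\hat e_{j+1}\|_{\Ac}^{2}$ satisfy
\begin{equation}\label{CG}
\hat e_{j+1}-\hat e_{j}=\Delta_{j}\sum_{i=0}^{j}\frac{r_{i}}{\|r_{i}\|^{2}},\qquad \Delta_{j}\geq\frac{\|r_{j}\|^{2}}{\|\Ac\|}.
\end{equation}
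The next lemma is also standard.

\begin{lemma}\label{lem:CG}
Let $\Ac=\diag(t_{1},\ldots,t_{q})$ have distinct positive diagonal entries, and let $r_{0}=(b_{1},\ldots,b_{q})$ have no zero entry. Put $\omega(t)=\prod_{i}(t-t_{i})$, and let $\ell_{i}$ be the Lagrange basis polynomials for the nodes $t_{i}$. Then $b_{i}^{2}\omega'(t_{i})p_{q-1}(t_{i})$ is independent of $i$, and
\begin{equation}\label{parseval}
\sum_{j=0}^{q-1}\|r_{j}\|^{-2}=\sum_{i=1}^{q}\frac{\ell_{i}(0)^{2}}{b_{i}^{2}}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\sum_{i}\psi(t_{i})/\omega'(t_{i})=0$ for all polynomials $\psi$ of degree at most $q-2$. Hence the vector with entries $1/(b_{i}\omega'(t_{i}))$ is orthogonal to $r_{0},\ldots,r_{q-2}$, so it is parallel to $r_{q-1}$. The vector with entries $\ell_{i}(0)/b_{i}$ has inner product $p_{j}(0)=1$ with each $r_{j}$, $j<q$. Parseval's identity gives~\eqref{parseval}.
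\end{proof}

In Sections~\ref{sec:general} and~\ref{sec:null}, we take $M=I$. For $0\leq\rho\leq 1/2$ and $\kappa,\kc\geq 1$, let $\mathcal T$ be the class of pairs $(A,P)$, of any size, such that
\begin{itemize}
\item[\textbf{(A1)}] $P^{T}P=I$ and $\rTG\leq\rho$;
\item[\textbf{(A2)}] the positive eigenvalues of $A$ lie in $[1/\kappa,1]$, and those of $\Ac$ lie in $[1/\kc,1]$.
\end{itemize}
Let $\mathcal T_{0}$ be the subclass satisfying~\eqref{null}. Both classes contain pairs with $A=I$. The quantities to be determined are
\[
\gamma:=\inf_{\mathcal T}\,(1-\rITG)\qquad\text{and}\qquad\gamma_{0}:=\inf_{\mathcal T_{0}}\,(1-\rITG).
\]
Both are at most $1$. The extremal examples have the following common form.

\begin{lemma}\label{lem:border}
Let $\Lambda\in\mathbb R^{n_{\rm c}\times n_{\rm c}}$ be diagonal and positive definite, $w\in\mathbb R^{n_{\rm c}}$, and $0\leq\beta\leq 1$. Set
\[
Z=\begin{pmatrix}\Lambda^{1/2}&w\\0&\beta\end{pmatrix},\qquad A=Z^{T}Z,\qquad P=\begin{pmatrix}I\\0\end{pmatrix},\qquad M=I,
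\]
and write $Zx=(y,\phi)$. Then $\Ac=\Lambda$, and smoothing acts by
\begin{equation}\label{smooth}
y\gets(I-\Lambda)y-\xi w,\qquad\phi\gets\phi-\beta\xi,\qquad\text{where }\xi=w^{T}y+\beta\phi.
\end{equation}
The coarse residual is $\Lambda^{1/2}y$. A correction by $j$ CG steps replaces $y$ by $p_{j}(\Lambda)y$ and leaves $\phi$ unchanged. If $\beta>0$, then $\rTG=1-\beta^{2}$. If $\beta=0$, then $\phi=0$, $\rTG=0$, and the positive eigenvalues of $A$ are the eigenvalues of $\Lambda+ww^{T}$.
\end{lemma}

\begin{proof}
Use $\|x\|_{A}=\|Zx\|$, $Z(I-A)=(I-ZZ^{T})Z$, and $ZP=(\Lambda^{1/2},0)^{T}$. An exact correction sets $y=0$, after which~\eqref{smooth} multiplies $\phi$ by $1-\beta^{2}$.
\end{proof}

\section{The worst case without a null-space condition}\label{sec:general}

We begin with a singular $3\times 3$ example in which the smoother keeps regenerating an easy coarse residual. That residual hides the difficult one from CG in every cycle.

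\begin{lemma}\label{lem:three}
Let $0<\zeta\leq 1/2$ and $\lambda=\tau^{2}\zeta^{2}/64$. In Lemma~\ref{lem:border}, take $\Lambda=\diag(\lambda,1/4)$, $w=(\zeta,1/2)$, and $\beta=0$. Then the positive eigenvalues of $A$ lie in $[\zeta^{2}/4,1]$. For a nonempty open set of initial errors,
\[
\liminf_{k\to\infty}\|x_{k}\|_{A}^{1/k}\geq 1-2\zeta^{2}.
\]
\end{lemma}

\begin{proof}
The matrix $\Lambda+ww^{T}$ has trace less than $1$ and determinant $\lambda/2+\zeta^{2}/4$. This gives the eigenvalue bounds.

Start a cycle from $y=(1,\delta)$ with $|\delta|\leq\zeta/2$. By~\eqref{smooth}, the smoothed vector $(y_{1},y_{2})$ satisfies
\[
1-\lambda-\tfrac54\zeta^{2}\leq y_{1}\leq 1,\qquad |y_{2}|=\tfrac12|\delta-\zeta|\geq\tfrac14\zeta.
\]
Hence $r_{0}=(b_{1},b_{2})=(\sqrt\lambda\,y_{1},y_{2}/2)$ has $|b_{1}/b_{2}|\leq 8\sqrt\lambda/\zeta=\tau$. The first CG step has length
\[
\alpha=\frac{b_{1}^{2}+b_{2}^{2}}{\lambda b_{1}^{2}+b_{2}^{2}/4}\leq 5.
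\]
Since $r_{1}\perp r_{0}$, we have $r_{1}=(1-\alpha\lambda)b_{1}\,(1,-b_{1}/b_{2})$. Thus $\|r_{1}\|\leq\tau\|r_{0}\|$, and CG stops. The corrected vector is
\[
\Lambda^{-1/2}r_{1}=(1-\alpha\lambda)y_{1}\,(1,\delta'),\qquad|\delta'|=2\sqrt\lambda\,|b_{1}/b_{2}|\leq\zeta/2.
\]
The cone $|y_{2}|\leq\zeta|y_{1}|/2$ is therefore invariant. On it, each cycle multiplies the first entry by at least $1-6\lambda-\frac54\zeta^{2}\geq 1-2\zeta^{2}$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $0\leq\rho\leq 1/2$, $0<\tau\leq 1/2$, and $\kappa,\kc\geq 1$. Then
\[
\frac{g}{8}\leq\gamma\leq 256\,g,\qquad\text{where}\quad g=\min\Big\{1,\ \frac1\kappa+\frac1{\tau^{2}\kc}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $(A,P)\in\mathcal T$ and $\theta=\tau^{2}\kc$. The stopping test and~\eqref{CG} give
\[
\|e-\hat e\|_{\Ac}^{2}\leq\theta\|r_{0}\|^{2}\leq\theta\|\hat e\|_{\Ac}^{2}.
\]
Hence~\eqref{Xu} holds with $\varepsilon^{2}=\theta/(1+\theta)$.

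Let $Q$ be the orthogonal projector onto the orthogonal complement of $\mathcal R(A^{1/2}P)$ in $\mathcal R(A)$, and let $S=I-A$. Then $A^{1/2}E_{\rm TG}=QSA^{1/2}$ and $0\preceq S\preceq I$. It follows that $\rTG=\|QSQ\|$ and $\|QS\|^{2}=\|QS^{2}Q\|\leq\rho$. Also, $\|Sx\|_{A}^{2}\leq(1-1/\kappa)\|x\|_{A}^{2}$. By~\eqref{Xu},
\[
1-\rITG^{2}\geq\frac{1}{2(1+\theta)}+\frac{\theta}{(1+\theta)\kappa}\geq\frac g4,
\]
as one sees by separating the cases $\theta\leq 1$ and $\theta>1$. Thus $\gamma\geq g/8$.

For the other inequality, let $\zeta^{2}=\max\{4/\kappa,64/\theta\}$. If $\zeta>1/2$, then $256g>1\geq\gamma$. Otherwise $\tau^{2}\zeta^{2}/64\geq 1/\kc$ and $\zeta^{2}/4\geq 1/\kappa$, so the pair in Lemma~\ref{lem:three} belongs to $\mathcal T$. This yields $\gamma\leq 2\zeta^{2}\leq 128g$.
\end{proof}

Without~\eqref{null}, the positive eigenvalues of $\Ac$ can be arbitrarily smaller than those of $A$. Letting $\kc\to\infty$ in Theorem~\ref{thm:general}, we get a distance of order $1/\kappa$ for every $\tau$. Smoothing alone achieves this order. The next result shows that the same obstruction applies to any stopping rule with a bounded number of steps.

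\begin{theorem}\label{thm:steps}
Let $\kappa\geq 16$ and $m\geq 1$. There is a pair $(A,P)$ with $n=m+2$, $P^{T}P=I$, $\rTG=0$, and the positive eigenvalues of $A$ in $[1/\kappa,1]$, which has the following property. Let $M=I$, and let each coarse solve consist of any number of CG steps between $1$ and $m$. Then, for a nonempty open set of initial errors,
\[
\liminf_{k\to\infty}\|x_{k}\|_{A}^{1/k}\geq 1-8/\kappa.
\]
\end{theorem}

\begin{proof}
Let $\zeta^{2}=4/\kappa$, $\delta=1/(32\sqrt m)$, and $q=(1,\ldots,1)/(2\sqrt m)\in\mathbb R^{m}$. Let $\Lambda'$ be diagonal, with $m$ distinct entries in $[1/4,(1+\delta)/4]$. In Lemma~\ref{lem:border}, take $\Lambda=\diag(\lambda,\Lambda')$, $w=(\zeta,q)$, and $\beta=0$, where $\lambda>0$ is small. We have
\[
\diag(0,\tfrac14I)+ww^{T}\preceq\Lambda+ww^{T}\preceq I.
\]
On the span of $(1,0)$ and $(0,q)$, the left-hand matrix has trace less than $1$ and determinant $\zeta^{2}/4$. On the orthogonal complement it equals $\frac14I$. This proves the eigenvalue bounds.

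Start from $y=(1,d)$ with $\|d\|\leq\zeta/(4\sqrt m)$. In~\eqref{smooth}, $\xi\in[7\zeta/8,9\zeta/8]$. The smoothed vector $(y_{1},y')$ therefore satisfies
\[
1-\lambda-\tfrac98\zeta^{2}\leq y_{1}\leq 1,\qquad\|y'\|\leq\zeta,\qquad\min_{i}|y_{i}'|\geq\frac{\zeta}{4\sqrt m}.
\]
For $j\leq m$, the coefficients of $p_{j}$ solve a linear system with the matrix $(r_{0}^{T}\Lambda^{i+l+1}r_{0})_{0\leq i,l<j}$. By the last inequality, this matrix remains positive definite at $\lambda=0$. By compactness, $p_{j}$ converges as $\lambda\to 0$, uniformly in $d$, to a CG polynomial for $\Lambda'$. The roots of the limit lie in $[1/4,(1+\delta)/4]$, so its modulus on this interval is at most $\delta^{j}$.

We can thus fix $\lambda$ such that, for all these $d$ and all $1\leq j\leq m$,
\[
\|p_{j}(\Lambda')\|\leq 2\delta,\qquad p_{j}(\lambda)y_{1}\geq 1-2\zeta^{2}\geq\tfrac12.
\]
The corrected vector is $p_{j}(\lambda)y_{1}\,(1,d')$ with $\|d'\|\leq 4\delta\zeta\leq\zeta/(4\sqrt m)$. The argument can therefore be repeated in every cycle.
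\end{proof}

\begin{remark}
Under~\eqref{null}, the positive eigenvalues of $\Ac$ are at least $1/\kappa$. The Chebyshev bound for CG then shows that $\lceil\sqrt\kappa\,\rceil$ steps give $\varepsilon<0.28$ in~\eqref{Xu}. So Theorem~\ref{thm:steps} is caused by the absence of~\eqref{null}.
\end{remark}

\section{The worst case under the null-space condition}\label{sec:null}

In this section, $K=\min\{\kappa,\kc\}$. The first lemma improves on the one-cycle argument of Theorem~\ref{thm:general} by following the residual from one cycle to the next.

\begin{lemma}\label{lem:upper}
Every pair in $\mathcal T_{0}$ satisfies
\[
\rITG^{2}\leq 1-\frac{1}{36+384\rho^{2}\tau^{2}K}.
\]
\end{lemma}

\begin{proof}
Algorithm~\ref{alg} with $M=I$ is invariant under orthogonal changes of the fine and coarse variables. By~\eqref{null}, we may assume that $P=(I,0)^{T}$ and that $\mathcal N(A)$ is spanned by coarse coordinate vectors. Deleting those coordinates leaves a positive definite matrix
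\[
A=\begin{pmatrix}\Ac&B^{T}\\B&A_{\rm f}\end{pmatrix},\qquad K^{-1}I\preceq\Ac\preceq I.
\]
Let $\Sigma=A_{\rm f}-B\Ac^{-1}B^{T}$. Write $x=(x^{\rm c},x^{\rm f})$ and $Ax=(s,h)$. Then
\begin{equation}\label{block}
h=\Sigma x^{\rm f}+B\Ac^{-1}s,\qquad\|x\|_{A}^{2}=\|s\|_{\Ac^{-1}}^{2}+\|h-B\Ac^{-1}s\|_{\Sigma^{-1}}^{2}.
\end{equation}
A cycle replaces $x^{\rm f}$ by $x^{\rm f}-h$, and an exact correction makes $s=0$. Hence $\rTG=\|I-\Sigma\|$. Since $A_{\rm f}\preceq I$, we obtain
\[
\Sigma\succeq(1-\rho)I,\qquad B\Ac^{-1}B^{T}\preceq\rho I,\qquad\|B\|^{2}\leq\rho.
\]
In particular, \eqref{block} gives
\begin{equation}\label{energy}
\|x\|_{A}^{2}\leq 3K\|s\|^{2}+4\|h\|^{2}.
\end{equation}

Let $\Theta_{k}=\|x_{k}\|_{A}^{2}-\|x_{k+1}\|_{A}^{2}$. Since $x_{k}-x_{k+1}=Ax_{k}+P\hat e$,
\[
\Theta_{k}=x_{k}^{T}(2A^{2}-A^{3})x_{k}+\|\hat e\|_{\Ac}^{2}\geq\|Ax_{k}\|_{A}^{2}+\|P\hat e\|_{A}^{2}\geq\tfrac12\|x_{k+1}-x_{k}\|_{A}^{2}.
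\]
By~\eqref{block}, it follows that $\|s_{k+1}-s_{k}\|_{\Ac^{-1}}^{2}\leq 2\Theta_{k}$. The first identity in~\eqref{block} and the stopping test give
\begin{gather*}
h_{k+1}=(I-\Sigma)h_{k}+B\Ac^{-1}(s_{k+1}-s_{k}),\\
\|s_{k+1}\|\leq\tau\|(I-\Ac)s_{k}-B^{T}h_{k}\|.
\end{gather*}
Because $\rho,\tau\leq 1/2$, these relations imply
\[
\|h_{k+1}\|^{2}\leq\tfrac12\|h_{k}\|^{2}+4\rho\Theta_{k},\qquad
\|s_{k+1}\|^{2}\leq\tfrac12\|s_{k}\|^{2}+2\rho\tau^{2}\|h_{k}\|^{2}.
\]

Set $b=4+24\rho\tau^{2}K$, $\Gamma=4\rho b$, and $V_{k}=3K\|s_{k}\|^{2}+b\|h_{k}\|^{2}$. Then $V_{k+1}\leq\frac34V_{k}+\Gamma\Theta_{k}$, and $\|x_{k}\|_{A}^{2}\leq V_{k}$ by~\eqref{energy}. Hence $W_{k}=V_{k}+\Gamma\|x_{k}\|_{A}^{2}$ satisfies
\[
W_{k+1}\leq W_{k}-\tfrac14V_{k}\leq\Big(1-\frac1{4(1+\Gamma)}\Big)W_{k}.
\]
The result follows from $\|x_{k}\|_{A}^{2}\leq W_{k}$ and $\Gamma\leq 8+96\rho^{2}\tau^{2}K$.
\end{proof}

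The matching example is an error that alternates between two directions, like the zigzag of steepest descent and restarted CG~\cite{Akaike,Forsythe}. Here the number of CG steps is decided by the stopping test. CG must overshoot on one eigenvector in order to sustain the oscillation, and its earlier residuals must all fail the test. We arrange both with three steps.

\begin{lemma}\label{lem:orbit}
There is an absolute constant $C$ with the following property. If $0<\rho\leq 1/2$ and $\rho^{2}\tau^{2}K>C$, then there are a $5\times 5$ pair in $\mathcal T_{0}$, an error $x_{0}$ with $\|x_{0}\|_{A}>0$, and a number $z\geq 1-C/(\rho^{2}\tau^{2}K)$ such that $\|x_{k}\|_{A}=z^{k}\|x_{0}\|_{A}$ for all $k$.
\end{lemma}

\begin{proof}
Let $c>0$ be a small absolute constant. The constants in $O(\cdot)$ below are independent of all parameters, including $c$. Set
\[
\epsilon=c\rho,\qquad\mu=\epsilon^{2}\tau^{2},\qquad\lambda=1/K,\qquad\eta=\lambda/\mu.
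\]
By taking $C\geq c^{-3}$, we ensure that $\eta\leq c$.

\emph{Step 1: the coarse problem.} Let
\[
R=3/\tau^{2}\geq 12,\qquad\delta^{2}=2/R,\qquad b^{2}=(R-2)/2,\qquad t_{\pm}=(1\pm\delta)/4,
\]
with $\delta,b>0$. Take $\Lambda=\diag(\lambda,\mu,t_{-},t_{+})$ and $r_{0}=(\sigma,1,b,b)$, where
\[
\sigma^{2}=(1+\epsilon)\frac{(1-\lambda)(t_{-}-\mu)(t_{+}-\mu)}{(1-\mu)(t_{-}-\lambda)(t_{+}-\lambda)}=1+O(\epsilon).
\]
Write $p=p_{3}$ and $z=(1-\lambda)p(\lambda)$. Lemma~\ref{lem:CG} gives
\begin{equation}\label{pvalues}
(1-\mu)p(\mu)=-(1+\epsilon)z,\qquad\frac{p(t_{\pm})}{p(\lambda)}=O\Big(\frac{\mu}{b^{2}\delta}\Big)=O(\mu\tau).
\end{equation}
At zero, the Lagrange polynomial of the node $\lambda$ equals $1+O(\eta)$, and the other three are $O(\eta)$. Interpolating $p(0)=1$, we obtain $p(\lambda)=1+O(\eta)$ and $z=1+O(\eta)$.

\emph{Step 2: CG stops after exactly three steps.} Let $\nu=\|r_{0}\|^{2}=R+O(\epsilon)$. From Step~1,
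\[
\tau^{2}\|r_{0}\|^{2}=3+O(c),\qquad\|r_{3}\|^{2}=2+O(c).
\]
Up to relative errors $O(\mu\tau^{2})$, we have $r_{0}^{T}\Lambda r_{0}=b^{2}/2$ and $\|\Lambda r_{0}\|^{2}=b^{2}(1+\delta^{2})/8$. Therefore
\[
\|r_{1}\|^{2}=\frac{\nu^{2}\|\Lambda r_{0}\|^{2}}{(r_{0}^{T}\Lambda r_{0})^{2}}-\nu
=\frac{\nu(1+\sigma^{2}+\nu\delta^{2})}{2b^{2}}+O(\mu)=\frac{4R}{R-2}+O(c).
\]
The right-hand side of~\eqref{parseval} is $1+O(c)$, so
\[
\|r_{2}\|^{-2}=1-\frac1R-\frac{R-2}{4R}-\frac12+O(c)=\frac{R-2}{4R}+O(c).
\]
For small $c$, it follows that $\min\{\|r_{1}\|,\|r_{2}\|\}>\tau\|r_{0}\|>\|r_{3}\|$.

\emph{Step 3: the fine matrix.} Define
\[
y=\Lambda^{-1/2}r_{0},\qquad d=p(\Lambda)y,\qquad J=\diag(1,-1,-1,-1),\qquad h=(I-\Lambda)d-zJy.
\]
By~\eqref{pvalues},
\[
h_{1}=0,\qquad h_{2}=-\frac z\tau,\qquad h_{3},h_{4}=O(1/\tau),\qquad d_{2}\leq-\frac{z}{\epsilon\tau},\qquad d_{3},d_{4}=O(\mu).
\]
Hence $\|h\|^{2}=O(\tau^{-2})$ and $h^{T}d\geq 1/(2\epsilon\tau^{2})$. Let
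\[
\beta=\sqrt{1-\rho},\qquad\chi=\frac{1+z}{z+\rho}\geq 1,\qquad\xi=\sqrt{\chi\,h^{T}d},\qquad w=h/\xi.
\]
Then $\|w\|^{2}=O(\epsilon)\leq\rho/2$ for small $c$. Form $(A,P)$ as in Lemma~\ref{lem:border}, so that $\rTG=\rho$.

For any $(a,\phi)\in\mathbb R^{4}\times\mathbb R$, the Cauchy--Schwarz inequality gives
\[
\|Z^{T}(a,\phi)\|^{2}=a^{T}\Lambda a+(w^{T}a+\beta\phi)^{2}\leq\tfrac12\|a\|^{2}+(2\|w\|^{2}+\beta^{2})\big(\tfrac12\|a\|^{2}+\phi^{2}\big).
\]
Since $2\|w\|^{2}+\beta^{2}\leq 1$, we get $A\preceq I$. As $w_{1}=0$, the first coordinate decouples, with eigenvalue $\lambda$. The remaining triangular block of $Z$ has an inverse of norm $O(\mu^{-1/2})$. The other eigenvalues of $A$ are thus at least $\lambda=\eta\mu$ when $c$ is small. This shows that $(A,P)\in\mathcal T_{0}$.

\emph{Step 4: the orbit.} Take $Zx_{0}=(d,\phi)$ with $\phi=\beta\xi/(1+z)$. Then
\[
w^{T}d+\beta\phi=\frac{\xi}{\chi}+\frac{(1-\rho)\xi}{1+z}=\xi.
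\]
By~\eqref{smooth}, smoothing maps $(d,\phi)$ to $(zJy,-z\phi)$. The coarse residual is $zJr_{0}$, which has the same CG polynomials and relative residuals as $r_{0}$. Consequently,
\[
Zx_{1}=(zJd,-z\phi)=z\hat JZx_{0},\qquad\text{where }\hat J=\diag(J,-1).
\]
Since $w_{1}=0$, the matrix $\hat J$ commutes with~\eqref{smooth}, and it also commutes with the coarse correction. Hence $Zx_{k}=(z\hat J)^{k}Zx_{0}$. Finally, $1-z=O(\eta)$ with $\eta=1/(c^{2}\rho^{2}\tau^{2}K)$. Enlarging $C$ if necessary completes the proof.
\end{proof}

\begin{theorem}\label{thm:null}
There is an absolute constant $C$ such that, for $0<\rho,\tau\leq 1/2$ and $\kappa,\kc\geq 1$,
\[
\frac{g_{0}}{840}\leq\gamma_{0}\leq Cg_{0},\qquad\text{where}\quad g_{0}=\min\Big\{1,\ \frac{1}{\rho^{2}\tau^{2}\min\{\kappa,\kc\}}\Big\}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:upper} and $1-\rITG\geq(1-\rITG^{2})/2$. The second follows from Lemma~\ref{lem:orbit} if $\rho^{2}\tau^{2}K>C$, and from $\gamma_{0}\leq 1$ otherwise.
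\end{proof}

Thus convergence is uniform over $\mathcal T_{0}$ if and only if $\rho\tau\sqrt K$ stays bounded.

\begin{remark}
The matrix in Lemma~\ref{lem:orbit} is positive definite. It becomes singular, with~\eqref{null} still valid, if a coarse variable with a zero row and column is added. Furthermore, every symmetric matrix is orthogonally similar to one with constant diagonal. In all the above examples, we may therefore assume that $A$ and $\Ac$ have constant diagonals. The smoother is then a weighted Jacobi method, and diagonal preconditioning of CG has no effect.
\end{remark}

\section{A Neumann problem with a pinned coarse node}\label{sec:pin}

We now show that the null space also matters for a standard discretization. Let $N\geq 2$, and discretize the one-dimensional Poisson equation with Neumann boundary conditions by linear elements on $2N$ equal intervals. Up to scaling,
\[
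x^{T}Ax=\sum_{i=1}^{2N}(x(i)-x(i-1))^{2},
\]
where $x(i)$ is the value at node $i$. The smoother is one Gauss--Seidel sweep, first over the even nodes and then over the odd nodes. We compare two prolongations:
\begin{itemize}
\item $P_{0}$ is linear interpolation from the $N+1$ even nodes;
\item $P_{1}$ is $P_{0}$ without its first column, so that the correction is pinned to zero at node $0$.
\end{itemize}
The second choice is a familiar way of making $\Ac$ nonsingular. It violates~\eqref{null}, but $\mathcal R(P_{1})+\mathcal N(A)=\mathcal R(P_{0})$.

After the odd nodes have been relaxed, the error lies in $\mathcal R(P_{0})$, and it stays there. Hence \emph{the exact method removes all the error energy in one cycle for both prolongations}. In both cases, the positive eigenvalues of $\Ac$ have a largest-to-smallest ratio of order $N^{2}$.

\subsection{Reduction to coarse differences}
Write $x=P_{0}U$ and $a_{j}=U_{j}-U_{j-1}$ for $1\leq j\leq N$. Then $\|x\|_{A}^{2}=\frac12\|a\|^{2}$. Smoothing acts by
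\begin{equation}\label{GS}
U\gets U-\tfrac12D^{-1}L_{0}U,
\end{equation}
where $D=\diag(1,2,\ldots,2,1)$ and $L_{0}=2P_{0}^{T}AP_{0}$ is the Laplacian of the coarse path. In terms of $a$, this is $a\gets Sa$ with
\begin{equation}\label{S}
(Sa)_{j}=\tfrac14(b_{j-1}+b_{j}),\qquad b_{j}=a_{j}+a_{j+1}\ \ (1\leq j<N),\qquad b_{0}=b_{N}=0.
\end{equation}
The matrix $S$ is symmetric and $a^{T}Sa=\frac14\sum_{j}b_{j}^{2}$. With $H=I-S$,
\[
a^{T}Ha=\tfrac14\sum_{j=1}^{N-1}(a_{j}-a_{j+1})^{2}+\tfrac12(a_{1}^{2}+a_{N}^{2}).
\]
Hence $0\preceq H\preceq I$.

Define $G$ by $(Ga)_{j}=a_{j}-a_{j+1}$, with $a_{N+1}=0$, and let $L=G^{T}G$. For $P_{1}$, the coarse matrix is $\frac12GG^{T}$ and the coarse residual is $\frac12Ga$. We drop the common factor $\frac12$, which affects neither the CG iterates nor the stopping test. After $j$ CG steps, the differences are $a^{(j)}=p_{j}(L)a$ and the residual is $r_{j}=Ga^{(j)}$. Since $\|L\|\leq 4$, \eqref{CG} becomes
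\begin{equation}\label{CGa}
a^{(j)}-a^{(j+1)}=\Delta_{j}\sum_{i=0}^{j}\frac{La^{(i)}}{\|r_{i}\|^{2}},\qquad\Delta_{j}=\|a^{(j)}\|^{2}-\|a^{(j+1)}\|^{2}\geq\tfrac14\|r_{j}\|^{2}.
\end{equation}

Let $\vartheta=\pi/(2N+1)$. The smallest eigenvalue of $L$ is $\lambda=4\sin^{2}(\vartheta/2)$, with eigenvector $v_{j}=\cos((j-\frac12)\vartheta)$. We have
\begin{equation}\label{v}
\|v\|^{2}=\frac{2N+1}{4},\qquad\sigma^{2}:=\lambda\|v\|^{2}\leq\frac2N,\qquad v^{T}Hv\leq\tfrac12(\sigma^{2}+v_{1}^{2})\leq 1.
\end{equation}
For any $a$, write $a=\xi v+w$ with $w\perp v$, and define
\[
\Phi(a):=\|a\|^{2}-4\|w\|^{2}.
\]

\subsection{Convergence analysis}
We start from $a=v$ and show that $\Phi$ decreases by at most $8$ per cycle for a long time. The first lemma handles the smoothing step.

\begin{lemma}\label{lem:sm}
If $|\xi|\leq 1$, then $\Phi(Sa)\geq\Phi(a)-8$.
\end{lemma}

\begin{proof}
Let $w'$ be the component of $Sa$ orthogonal to $v$. Since $H^{2}\preceq H$,
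\begin{align*}
\|w'\|^{2}\leq\|Sa-\xi v\|^{2}=\|w-Ha\|^{2}&\leq\|w\|^{2}-2w^{T}Ha+a^{T}Ha\\
&=\|w\|^{2}+\xi^{2}v^{T}Hv-w^{T}Hw.
\end{align*}
By~\eqref{v}, $w^{T}Hw\leq 1+\|w\|^{2}-\|w'\|^{2}$. Consequently,
\[
\|a\|^{2}-\|Sa\|^{2}\leq 2a^{T}Ha\leq 4+4w^{T}Hw\leq 8+4\|w\|^{2}-4\|w'\|^{2}.\qedhere
\]
\end{proof}

In the next two lemmas,
\begin{equation}\label{T}
T=\big\lfloor 2^{-12}(\tau^{4}N)^{1/3}\big\rfloor,
\end{equation}
and we assume that $T\geq 1$. The second lemma shows that smoothing regenerates a coarse residual near the pinned node.

\begin{lemma}\label{lem:res}
If $|\xi|\geq 1/2$ and $\|w\|^{2}\leq 2T$, then $\|GSa\|\geq 2^{-7}T^{-1/2}$.
\end{lemma}

\begin{proof}
We have $128T+1\leq 2N/3$, and $v_{j}\geq 1/2$ for $j\leq 2N/3$. Since
\[
\sum_{i=1}^{64T}(w_{2i}+w_{2i+1})^{2}\leq 2\|w\|^{2}\leq 4T,
\]
some $i\leq 64T$ satisfies $|w_{2i}+w_{2i+1}|\leq 1/4$. For this $i$, we get $|b_{2i}|\geq|\xi|-1/4\geq 1/4$. By~\eqref{S}, $4(GSa)_{j}=b_{j-1}-b_{j+1}$ for $j<N$. As $b_{0}=0$, summation over odd $j$ yields
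\[
\tfrac14\leq|b_{2i}|=4\Big|\sum_{l=1}^{i}(GSa)_{2l-1}\Big|\leq 32\sqrt T\,\|GSa\|.\qedhere
\]
\end{proof}

The third lemma shows that such a residual makes CG stop before it has substantially reduced the component along $v$.

\begin{lemma}\label{lem:cgpin}
Suppose that $|\xi|\leq 1$, $\|w\|^{2}\leq 2T$, and $\|Ga\|\geq 2^{-7}T^{-1/2}$. Then the coarse correction of Algorithm~\ref{alg} with $P=P_{1}$, applied to $a$, does not decrease $\Phi$.
\end{lemma}

\begin{proof}
Let $t=2^{-7}\tau T^{-1/2}$, and let CG stop after $m$ steps. Then $\|r_{j}\|>t$ for $j<m$. Put $m_{*}=\lfloor 16T/t^{2}\rfloor+1$. By~\eqref{T} and~\eqref{v},
\[
m_{*}\leq\frac{32T}{t^{2}}\leq\frac{t^{2}N}{8}\leq\frac{t^{2}}{4\sigma^{2}}.
\]
Write $a^{(j)}=\xi_{j}v+w^{(j)}$ with $w^{(j)}\perp v$. The roots of $p_{j}$ are at least $\lambda$, so $|\xi_{j}|=|p_{j}(\lambda)\xi|\leq 1$. The component of~\eqref{CGa} along $v$ gives
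\[
|\xi_{j}-\xi_{j+1}|\leq\frac{(j+1)\lambda\Delta_{j}}{t^{2}}\qquad(j<m).
\]
For $j<\min\{m,m_{*}\}$, we deduce that
\[
(\xi_{j}^{2}-\xi_{j+1}^{2})\|v\|^{2}\leq\frac{2(j+1)\sigma^{2}}{t^{2}}\,\Delta_{j}\leq\frac{\Delta_{j}}{2},
\]
and hence
\begin{equation}\label{wdec}
\|w^{(j)}\|^{2}-\|w^{(j+1)}\|^{2}\geq\frac{\Delta_{j}}{2}\geq\frac{t^{2}}{8}.
\end{equation}
If $m\geq m_{*}$, then summing~\eqref{wdec} gives $\|w\|^{2}\geq m_{*}t^{2}/8>2T$, a contradiction. So~\eqref{wdec} holds for all $j<m$. It implies that $\Phi(a^{(j+1)})-\Phi(a^{(j)})\geq-\Delta_{j}+2\Delta_{j}\geq 0$.
\end{proof}

We can now compare the two prolongations.

\begin{theorem}\label{thm:pin}
Let $N\geq 2$ and $0<\tau\leq 1/2$. Apply Algorithm~\ref{alg} to the Neumann problem above.
\begin{itemize}
\item[(a)] If $P=P_{0}$, then every initial error satisfies
\[
\|x_{k}\|_{A}\leq N(\sqrt2\,\tau)^{k}\|x_{0}\|_{A}\qquad\text{for all }k\geq 1.
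\]
\item[(b)] If $P=P_{1}$, then there is an initial error, independent of $\tau$ and with $\|x_{0}\|_{A}>0$, such that
\[
\|x_{k}\|_{A}^{2}\geq\Big(1-\frac{16k}{N}\Big)\|x_{0}\|_{A}^{2}\qquad\text{for all }k\leq 2^{-12}(\tau^{4}N)^{1/3}.
\]
\end{itemize}
In particular, $O(\log N)$ cycles always halve the error with $P_{0}$, whereas more than $2^{-12}(\tau^{4}N)^{1/3}$ cycles can be necessary with $P_{1}$.
\end{theorem}

\begin{proof}
(a) After the first smoothing step, the coarse residual has norm at most $\|\Ac\|^{1/2}\|x_{0}\|_{A}$. Each coarse solve multiplies its norm by at most $\tau$. By~\eqref{GS}, each later smoothing step multiplies the residual by
\[
I-\tfrac12L_{0}D^{-1}=D^{1/2}\big(I-\tfrac12D^{-1/2}L_{0}D^{-1/2}\big)D^{-1/2}.
\]
This matrix has norm at most $\sqrt2$, because $0\preceq L_{0}\preceq 2D$. For $k\geq 1$ we have $x_{k}\in\mathcal R(P_{0})$, and so $\|x_{k}\|_{A}\leq\|\Ac^{\dagger}\|^{1/2}\|P_{0}^{T}Ax_{k}\|$. It remains to note that
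\[
\|\Ac\|^{1/2}\|\Ac^{\dagger}\|^{1/2}=\cot\frac{\pi}{2N+2}\leq N.
\]

(b) We may assume that $T\geq 1$. Choose $x_{0}\in\mathcal R(P_{0})$ with differences $a=v$. Neither smoothing nor correction increases $\|a\|$. Hence $\|a\|\leq\|v\|$ and $|\xi|\leq 1$ at all times.

We claim that, for $k\leq T$, the differences after $k$ cycles satisfy
\begin{equation}\label{inv}
\Phi(a)\geq\|v\|^{2}-8k.
\end{equation}
Observe that~\eqref{inv} and $\|a\|\leq\|v\|$ imply $\|w\|^{2}\leq 2k\leq 2T$. They also imply $|\xi|\geq 1/2$, since $\xi^{2}\|v\|^{2}\geq\Phi(a)\geq\|v\|^{2}/4$.

The claim holds for $k=0$. Suppose that it holds after $k-1$ cycles, where $k\leq T$. By Lemma~\ref{lem:sm}, the smoothed vector $Sa$ satisfies~\eqref{inv}. Its component orthogonal to $v$ therefore has squared norm at most $2T$. By Lemma~\ref{lem:res}, $\|GSa\|\geq 2^{-7}T^{-1/2}$. Lemma~\ref{lem:cgpin}, applied to $Sa$, shows that~\eqref{inv} persists after the correction. This proves the claim.

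The estimate in (b) follows from~\eqref{inv}, $\|a\|^{2}\geq\Phi(a)$, and $\|v\|^{2}>N/2$. The last assertion follows because $16T/N<3/4$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:pin}(b) rules out a mesh-independent number of cycles whenever $\tau N^{1/4}\to\infty$. A tolerance of order $N^{-1/2}$ does give a mesh-independent asymptotic factor. Indeed, with coordinate vectors $\mathbf e_{1}$ and $\mathbf e_{N}$,
\[
S=I-\tfrac14L-\tfrac12\mathbf e_{1}\mathbf e_{1}^{T}-\tfrac14\mathbf e_{N}\mathbf e_{N}^{T}.
\]
Since $|a_{1}|\leq\sqrt N\|Ga\|$ and $|a_{N}|\leq\|Ga\|$, we get $\|GSa\|\leq 2\sqrt N\|Ga\|$. Hence $\rITG\leq 2\tau\sqrt N$ for $P_{1}$.
\end{remark}

\section{Conclusions}\label{sec:con}

The null space can be ignored in two-grid theory when the coarse error is controlled in the energy seminorm, but not when CG is stopped by its relative residual. For Richardson smoothing and orthonormal prolongations, with $\rho,\tau\leq 1/2$, we have found the order of the worst-case convergence factor's distance from $1$, both with and without the null-space condition. For the one-dimensional Neumann problem, pinning a coarse end node causes a polynomial slowdown at every fixed tolerance, which retaining the singular coarse matrix avoids.

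The constants have not been optimized. The orbit in Lemma~\ref{lem:orbit} starts from a particular initial error, and we have not studied its stability. Theorem~\ref{thm:pin}(b) concerns a finite number of cycles in one dimension, and we do not claim that its exponent $1/3$ is sharp.

\end{document}
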